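\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mmse}{\texttt{mmse}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}[section]

\begin{document}
\begin{frontmatter}
\title{On the MMSE Estimation of an Arbitrary Norm of a Gaussian Vector from Adaptive Noisy Measurements with Randomly Missing Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately an arbitrary norm of an $n$-dimensional standard Gaussian vector can be estimated from $m$ noisy linear measurements on average. The input of each measurement is missing at random without the receiver being told, and each measurement may depend on the earlier outputs. We determine the relative minimum mean square error (MMSE), in the worst case over all norms, up to constant factors for all $m$ and $n$. For $m\ge n$ it is of order $(n/(m\log n))^2+1/m$, and for $m\le n$ it is of order $1/\log^2m$. Hence a relative error $\varepsilon\le c/\log n$ takes $\Theta(n/(\varepsilon\log n)+1/\varepsilon^2)$ measurements, whereas nonadaptive schemes need $\Omega(n/(\varepsilon^2\log n))$. For the $l_2$ norm, which Dytso et al.\ and Mukhopadhyay studied under a fixed design, we also find the exact limit of the adaptive MMSE.
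\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Let $X\sim\mathcal N(0,I_n)$ and let $f$ be a known norm on $\R^n$. We wish to estimate $f(X)$ from the measurements
\begin{align}
\label{eq:model}
Y_s=B_s\ip{a_s}{X}+N_s,\qquad s=1,\dots,\tau .
\end{align}
Here $N_s\sim\mathcal N(0,\sigma^2)$ and $B_s\sim\mathrm{Bernoulli}(p)$ are mutually independent and independent of $X$, with $\sigma>0$ and $0<p\le1$. The $B_s$ are not observed. A \emph{scheme} chooses each $a_s$ in the Euclidean unit ball from the earlier outputs, decides when to stop, and returns an estimate $\hat f$. It may be randomized and may depend on $f$. It is \emph{nonadaptive} if $\tau$ and all the $a_s$ are chosen before any output is seen.

Dytso, Cardone and Poor~\cite{dytso} studied the $l_2$ norm when each coordinate is measured once and nothing is missing. Mukhopadhyay~\cite{mukho} considered the same design with missing entries, retaining a uniformly random set of fixed size. These works motivate the question of how many noisy, incomplete measurements the estimation of a norm requires. Their asymptotic conclusion, that the MMSE is $o(n)$, does not settle it, because the $l_2$ norm has variance at most $1$ before any measurement is made. Moreover, many quantities of interest are other norms, such as a peak amplitude, the largest singular value of a channel, or the optimal value of a linear objective over a symmetric set.

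For deterministic signals and fixed designs, the estimation of $L_r$ norms is well understood~\cite{lns,cailow,hjm}. Adaptivity is essentially useless for linear problems with a Gaussian prior~\cite{tww}, and is of limited use in sparse estimation~\cite{acd}. The closest adaptive results that we know concern the Euclidean case. Maiti, Xu and Jamieson~\cite{mxj} estimate the $l_2$ norm of a deterministic vector to additive error $\varepsilon$ from $O(n/\varepsilon^2)$ measurements. Lee and Wadhwa~\cite{lw} prove a lower bound for testing the scale of a Gaussian vector from adaptive queries. In the absence of measurements, Paouris and Valettas~\cite{pv} showed that every norm has \emph{some} linear image with relative fluctuations $O(1/\log n)$; see also Tikhomirov~\cite{tikh}. In our problem the norm is given and cannot be transformed.

In this work we find the optimal error for the class of all norms, for every number of measurements. The natural adaptive scheme first estimates $X$ and then measures along a norming functional of the estimate. Its relative bias is of order $n/m$. We show that, for every norm, this term can be reduced by a factor $\log n$, and that no scheme can reduce it further for all norms. The resulting sample size $n/(\varepsilon\log n)$ has the same form as in entropy estimation~\cite{vv,wuyang}, although polynomial approximation plays no role here. Our scheme measures the directions in which the norm is curved under the current posterior, until what remains of the norm is affine up to a superconcentrated error. The results concern the number of measurements, and we make no claim about computational cost.

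In the following, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm of a matrix or tensor, $\|\cdot\|_\op$ is the operator norm, and $\preceq$ is the positive semidefinite order. The vector $Z$ is standard Gaussian and independent of everything else, and $\varphi,\Phi$ are the standard normal density and distribution function. We write $w=\E f(X)$, and $b$ for the Lipschitz constant of $f$. Since $f\ge|\ip{t}{\cdot}|$ for some $t$ with $|t|=b$, we have $b\le\sqrt{\pi/2}\,w$. The letters $c,C$ denote positive constants that depend only on $p$ and $\sigma$ and may change from line to line.

\section{The Adaptive MMSE and Its Characterization}
\label{sec:results}

Let $\mmse(f,m)$ be the infimum of $\E(\hat f-f(X))^2$ over all schemes with $\E\tau\le m$, and let
\begin{align*}
R(m,n)=\sup_{f\text{ a norm on }\R^n}\frac{\mmse(f,m)}{(\E f(X))^2}.
\end{align*}
Our main result determines this quantity.

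\begin{thm}
\label{thm:main}
For integers $m,n\ge2$, let $K=\min\{m,n\}$ and $D=K/m$. Then
\begin{align}
\label{eq:main}
c\left(\frac{D^2}{\log^2K}+\frac1m\right)\le R(m,n)\le C\left(\frac{D^2}{\log^2K}+\frac1m\right).
\end{align}
\end{thm}
\begin{proof}
See Sections~\ref{sec:upper} and~\ref{sec:lower}.
\end{proof}

\begin{rmk}
Let $m(\varepsilon)$ be the least $m$ with $R(m,n)\le\varepsilon^2$. For $C/\log n\le\varepsilon\le c$, the theorem gives $\log m(\varepsilon)=\Theta(1/\varepsilon)$, whatever the dimension. For $\varepsilon\le c/\log n$ it gives
\begin{align*}
m(\varepsilon)=\Theta\left(\frac{n}{\varepsilon\log n}+\frac1{\varepsilon^2}\right).
\end{align*}
The lower bound holds even if the $B_s$ are revealed. Thus not knowing which inputs are missing costs only a constant factor.
\end{rmk}

The next result shows that adaptivity is necessary. Let $R_0(m,n)$ be defined like $R(m,n)$, using nonadaptive schemes only.

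\begin{thm}
\label{thm:nonadaptive}
For $m\ge n\ge2$,
\begin{align*}
R_0(m,n)\ge c\min\left\{\frac1{\log^2n},\ \frac{n}{m\log n}\right\}.
\end{align*}
\end{thm}
\begin{proof}
See Section~\ref{sec:nonadaptive}.
\end{proof}

\begin{rmk}
For $n\log n\le m\le n^2/\log^2n$, the two theorems give $R(m,n)\le CR_0(m,n)^2$. In this range feedback squares the worst-case error.
\end{rmk}

We close the section by returning to the $l_2$ norm, for which the constant can be found exactly.

\begin{thm}
\label{thm:euclid}
If $n\to\infty$ and $m/n\to\kappa\in(0,\infty)$, then $\mmse(|\cdot|,m)\to\frac12d(p\kappa)$, where
\begin{align*}
d(x)=\begin{cases}1-x+x\left(\dfrac{\sigma^2}{\sigma^2+1}\right)^2,&0\le x\le1,\\[3mm]
\left(\dfrac{\sigma^2}{\sigma^2+x}\right)^2,&x\ge1.\end{cases}
\end{align*}
\end{thm}
\begin{proof}
See Section~\ref{sec:euclid}.
\end{proof}

\begin{rmk}
Take $p=1$, $m=n$ and $\delta=\sigma^2/(\sigma^2+1)$. By Eq.~\eqref{eq:varsq} below, the design of~\cite{dytso} has limiting MMSE $\delta-\delta^2/2$. The same number of adaptive measurements gives $\delta^2/2$.
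\end{rmk}

\section{Proof of Theorems}
\label{sec:proofs}

\subsection{Preliminaries}
\label{sec:prelim}

For a convex Lipschitz function $g$ on $\R^n$, let $A_g=\E[g(Z)(ZZ^T-I)]$ be its mean Hessian. This matrix is positive semidefinite, and $\tr A_g=\E\ip{\nabla g(Z)}{Z}$.

Suppose that the $B_s$ are revealed, and let $\F_s$ be the history up to time $s$. Given $\F_s$, the vector $X$ has law $\mathcal N(\mu_s,\Sigma_s)$, with precision matrix
\begin{align*}
\Sigma_s^{-1}=I+\sigma^{-2}\sum_{j\le s}B_ja_ja_j^T.
\end{align*}
The same holds at almost surely finite stopping times.

Let $H_s\succeq0$ be the Hessian at $\mu_s$ of $x\mapsto\E_Zf(x+\Sigma_s^{1/2}Z)$. For $g(z)=f(\mu_s+\Sigma_s^{1/2}z)$ we have $A_g=\Sigma_s^{1/2}H_s\Sigma_s^{1/2}$. Given $\F_s$, $a_{s+1}$ and $B_{s+1}$, the next mean $\mu_{s+1}$ has law $\mathcal N(\mu_s,\Sigma_s-\Sigma_{s+1})$, so $H_s$ is a martingale. Under the prior its trace is $\E\ip{\nabla f(X)}{X}=w$. By Fatou's lemma,
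\begin{align}
\label{eq:trace}
\E\tr H_\tau\le w\quad\text{for every almost surely finite stopping time }\tau.
\end{align}

The upper bound rests on two lemmas, each of which supplies one factor $1/\log K$. Their constants are universal.

\begin{lem}
\label{lem:gradient}
Let $g$ be convex and Lipschitz, $\omega=\tr A_g$, $\bar t=\E\nabla g(Z)$ and $K\ge2$. Let $\Pi$ be the projection onto the eigenvectors of $A_g$ with eigenvalue at most $\omega/\sqrt K$, so that $I-\Pi$ has rank at most $\sqrt K$. Then
\begin{align*}
\E|\nabla g(Z/4)-\bar t|^2\le C\omega^2,\qquad \E|\Pi(\nabla g(Z/4)-\bar t)|^2\le\frac{C\omega^2}{\log K}.
\end{align*}
\end{lem}

\begin{proof}
Subtract an affine function so that $g(0)=0$ and $\bar t=0$. By convexity, $\E g(Z)\le\E\ip{\nabla g(Z)}{Z}=\omega$.

For a unit vector $u$, let $\ell(x)=\E g(xu+(I-uu^T)Z)$, and let $\zeta\sim\mathcal N(0,1)$. The function $\ell$ is convex, with $\ell(0)\le\E\ell(\zeta)\le\omega$, $\E\ell'(\zeta)=0$ and $\int\varphi\,d\ell'=u^TA_gu$. Since $\Phi/\varphi$ is increasing,
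\begin{align*}
\ell'(x)\le\E(\ell'(x)-\ell'(\zeta))_+=\int_{(-\infty,x]}\Phi\,d\ell'\le\frac{u^TA_gu}{\varphi(x)}.
\end{align*}
Hence $\ell(x)\le\omega+x\,u^TA_gu/\varphi(x)$ for $x>0$. This is at most $C\omega$ if $x=1$. It is also at most $C\omega$ if $x^2=\frac12\log K$ and $\Pi u=u$.

Put $r(z)=\ip{\nabla g(z)}{z}-g(z)\ge0$. The supporting hyperplane at $z$ gives $\ell(x)\ge x\ip{\nabla g(z)}{u}-r(z)$. Taking the supremum over $u$ in the two cases,
\begin{align*}
|\nabla g(z)|\le C\omega+r(z),\qquad \sqrt{\tfrac12\log K}\;|\Pi\nabla g(z)|\le C\omega+r(z).
\end{align*}

It remains to show that $\E r(Z/4)^2\le C\omega^2$. Let $g_0\ge0$ be $g$ minus a supporting linear function at $0$. This subtraction does not change $r$, so $r(z)\le\ip{\nabla g_0(z)}{z}\le g_0(2z)$. Also $\E g_0(Z)\le\omega$, and we may assume $\omega>0$. The Landau--Shepp inequality~\cite{ls} states that if a convex set has Gaussian measure at least $\Phi(a)$ with $a>0$, then its dilate by $2$ has measure at least $\Phi(2a)$. Apply it to $\{g_0\le\lambda\}$, where $\lambda>2\omega$ and $\Phi(-a)=\omega/\lambda$. We get
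\begin{align*}
\PP(g_0(Z/2)>\lambda)\le\Phi(-2a)\le C\Phi(-a)^3=C(\omega/\lambda)^3,
\end{align*}
and so $\E g_0(Z/2)^2\le C\omega^2$.
\end{proof}

\begin{lem}
\label{lem:variance}
Let $g$ be convex and Lipschitz and $\bar t=\E\nabla g(Z)$. For every $L>0$,
\begin{align}
\label{eq:variance}
\Var\big(g(Z)-\ip{\bar t}{Z}\big)\le\frac CL\,\E|\nabla g(Z)-\bar t|^2+e^L\|A_g\|^2.
\end{align}
\end{lem}

Lemma~\ref{lem:variance} is proved in~\ref{sec:appendix}.

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}
\label{sec:upper}

It suffices to construct a scheme with $\E\tau\le C_0m$. Indeed, replacing $m$ by $\lfloor m/C_0\rfloor$ changes the bound in~\eqref{eq:main} by a constant factor, and for bounded $m$ we may take $\hat f=w$.

Using $Cm$ measurements on average, we will find a number $\alpha$ and a vector $t$ with $|\ip{t}{\cdot}|\le f$ such that
\begin{align}
\label{eq:affine}
\E\big(f(X)-\alpha-\ip{t}{X}\big)^2\le Cw^2\left(\frac{D^2}{\log^2K}+\frac1m\right).
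\end{align}
The scheme then measures $m$ more times with $a_s=t/b$. The average output, multiplied by $b/p$, estimates $\ip{t}{X}$ with mean square error at most $(b^2\sigma^2+\E f(X)^2)/(p^2m)\le Cw^2/m$. Adding $\alpha$ gives the required $\hat f$.

\subsubsection{The scheme when no input is missing}
\label{sec:clean}

Suppose that $p=1$. For a unit vector $e$ and $\lambda>0$, we can add exactly $\lambda ee^T$ to the precision matrix with $\lceil\sigma^2\lambda\rceil$ measurements. The scheme has three stages.

\emph{Stage 1.} Bring the posterior covariance to $DI$. This takes at most $Cm$ measurements, and none if $m\le n$. Let $\mu$ be the posterior mean, and apply Lemma~\ref{lem:gradient} to $g(z)=f(\mu+4\sqrt Dz)$. We obtain $\omega$, $\Pi$ and a vector $t_1$, all functions of $\mu$, with
\begin{align}
\label{eq:stage1}
\E\big[|\nabla f(X)-t_1|^2\mid\mu\big]\le\frac{C\omega^2}{D},\qquad
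\E\big[|\Pi(\nabla f(X)-t_1)|^2\mid\mu\big]\le\frac{C\omega^2}{D\log K}.
\end{align}
The vector $X'=\mu+4\sqrt DZ$ has law $\mathcal N(0,(1+15D)I)$. By the homogeneity of $f$,
\begin{align*}
\E\omega=\E\ip{\nabla f(X')}{4\sqrt DZ}=\frac{16D}{1+15D}\,\E f(X')\le16Dw.
\end{align*}

\emph{Stage 2.} If $m>n$, put $v=D/(1+\omega/(Dw))$. If $m\le n$, then $D=1$ and $\omega=4w$, and we put $v=1$. In both cases
\begin{align*}
v\le D,\qquad v\omega\le4D^2w,\qquad \E[1/v]\le17/D.
\end{align*}
Bring the covariance to $v(\Pi+K^{-1/2}(I-\Pi))$. This takes at most $CK/v$ measurements, hence at most $Cm$ on average. Every later covariance $\Sigma$ is dominated by this matrix, which is a function of $\mu$. So~\eqref{eq:stage1} gives
\begin{align}
\label{eq:energy}
\E|\Sigma^{1/2}(\nabla f(X)-t_1)|^2\le\frac{C\,\E[v\omega^2]}{D\log K}\le\frac{CD^2w^2}{\log K}.
\end{align}

\emph{Stage 3.} Let $\Sigma$ and $H$ denote the current covariance and Hessian. While $\|\Sigma H\Sigma\|_\op>D^2w/K$, take a top unit eigenvector $e$ of $\Sigma H\Sigma$ and add $ee^T/D$ to the precision matrix. The new covariance is
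\begin{align*}
\Sigma'=\Sigma-\frac{\Sigma ee^T\Sigma}{D+e^T\Sigma e},
\end{align*}
and the denominator is at most $2D$. Since $H$ is a martingale, the conditional mean of the next value of $\tr(\Sigma H)$ is
\begin{align*}
\tr(\Sigma'H)\le\tr(\Sigma H)-\frac{Dw}{2K}.
\end{align*}
The process $\tr(\Sigma H)$ is nonnegative, and by~\eqref{eq:trace} its initial mean is at most $Dw$. Hence the expected number of steps is at most $2K$. (This counting is in the spirit of Cuculescu's maximal inequality~\cite{cuc}.) Each step takes at most $C/D$ measurements, so the stage takes at most $Cm$ on average. When it ends, \eqref{eq:trace} gives
\begin{align}
\label{eq:curvature}
\E\|\Sigma^{1/2}H\Sigma^{1/2}\|^2\le\E\big[\|\Sigma H\Sigma\|_\op\tr H\big]\le\frac{D^2w^2}{K}.
\end{align}

Let $\F$ be the final history, and put $t=\E[\nabla f(X)\mid\F]$ and $\alpha=\E[f(X)-\ip{t}{X}\mid\F]\ge0$. Inequality~\eqref{eq:energy} remains true with the conditional mean $t$ in place of $t_1$. Apply Lemma~\ref{lem:variance} under the final posterior with $L=\frac12\log K$, and use~\eqref{eq:energy} and~\eqref{eq:curvature}:
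\begin{align*}
\E\big(f(X)-\alpha-\ip{t}{X}\big)^2\le\frac{CD^2w^2}{\log^2K}+\frac{D^2w^2}{\sqrt K}.
\end{align*}
This proves~\eqref{eq:affine} for $p=1$.

\subsubsection{Missing inputs when $m\le n^{12}$}
\label{sec:pilot}

We use the signal itself as a pilot that exposes the missing inputs. Note that $m\le K^{12}$. Measure the first $K$ coordinates once each, and let $u\in\R^n$ be the vector of outputs, padded with zeros and normalized to unit length. By Bernstein's inequality there is $c_0>0$ with
\begin{align}
\label{eq:pilot}
\PP\big(\ip{u}{X}<4c_0\sqrt K\big)\le Ce^{-cK}.
\end{align}

To \emph{acquire} a vector means to repeat it until its input is present, and to keep that output. Suppose first that a genie tells us when this happens. We simulate the scheme of Section~\ref{sec:clean} for noise variance $8\sigma^2$. When it requests a vector $a$, we may assume by a change of sign that $\ip{a}{\mu}\ge0$, where $\mu$ is its current posterior mean. Acquire $(u+a)/2$ and $u/2$, and return twice the difference of the outputs. This equals $\ip{a}{X}$ plus fresh $\mathcal N(0,8\sigma^2)$ noise. The simulated scheme sees nothing else, so the simulation is exact. It uses at most $Cm$ measurements on average.

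Now replace the genie by the rule that an input is declared present when $Y_s>c_0\sqrt K$. Along the run with the genie, this rule makes no error provided that
\begin{itemize}
\item $\ip{u}{X}\ge4c_0\sqrt K$;
\item every noise variable has $|N_s|<c_0\sqrt K/2$;
\item every request has $\ip{a}{X-\mu}\ge-c_0\sqrt K$.
\end{itemize}
Given the simulated history, $\ip{a}{X-\mu}$ is a centred Gaussian of variance at most $1$. Hence the probability that the rule ever errs is at most $Cme^{-cK}$.

Abort after $K^{50}$ measurements, with $\alpha=0$ and $t=0$. The expected number of measurements is then at most $Cm+CK^{50}me^{-cK}\le Cm$. By Markov's inequality, the result agrees with that of the run with the genie outside an event of probability at most $CK^{-38}$.

Finally, replace $\alpha$ by $\min\{\alpha,Kw\}$. Since $0\le f(X)-\ip{t}{X}\le2f(X)$, this adds at most $(2f(X)-Kw)_+$ to the error. By Gaussian concentration, the second moment of this term is at most $Cw^2K^{-12}$. On the exceptional event the error is at most $Kw+2f(X)$, which contributes at most $Cw^2K^{-17}$ by the Cauchy--Schwarz inequality. Both terms are at most $Cw^2/m$, and~\eqref{eq:affine} follows.

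\subsubsection{Missing inputs when $m>n^{12}$}

Measure each coordinate $\lceil m/n\rceil$ times and divide the averages by $p$. This gives $X+\xi$ with $\E|\xi|^4\le C(n^2/m)^2\le Cm^{-5/3}$. Let $\alpha=0$, and let $t$ be a subgradient of $f$ at $X+\xi$. Define the nonnegative convex function $\beta(y)=f(X+y)-f(X)-\ip{\nabla f(X)}{y}$. Since $\ip{t}{\xi}\le f(X+2\xi)-f(X+\xi)$,
\begin{align*}
0\le f(X)-\ip{t}{X}=f(X)-f(X+\xi)+\ip{t}{\xi}\le\min\{2b|\xi|,\ \beta(2\xi)\}.
\end{align*}
Let $\rho=m^{-1/3}$. If $|y|\le\rho$, Jensen's inequality in the directions orthogonal to $y$ gives $\E_Z\beta(\rho Z)\ge\Phi(-1)\beta(y)$. The variable $\E_Z\beta(\rho Z)=\E_Zf(X+\rho Z)-f(X)$ lies in $[0,\rho w]$ and has mean $(\sqrt{1+\rho^2}-1)w\le\rho^2w$. Splitting according to whether $|2\xi|\le\rho$, we obtain
\begin{align*}
\E\big(f(X)-\ip{t}{X}\big)^2\le C\rho^3w^2+Cb^2\rho^{-2}\E|\xi|^4\le Cw^2/m.
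\end{align*}
This completes the proof of the upper bound.

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}
\label{sec:lower}

We reveal the $B_s$, which can only help the scheme. Seminorms may be used as examples, since adding $\eta|\cdot|$ changes $w$ and the root MMSE by at most $\eta\sqrt n$.

For $f(x)=|x_1|$, the posterior variance of $f(X)$ is at least $c(\Sigma_\tau)_{11}\ge c/(1+\tau/\sigma^2)$. Jensen's inequality then gives $R(m,n)\ge c/m$.

If $m<n$, we use a seminorm of the first $m$ coordinates and reveal the others, which reduces the problem to $n=m$. If $m\ge n$ and either $n$ is bounded or $m>n^2/\log^2n$, the first term in~\eqref{eq:main} is at most $C/m$. So we may assume that $n$ is large and $n\le m\le n^2/\log^2n$.

Put
\begin{align*}
\delta=\frac{n\min\{1,\sigma^2\}}{160\,m}.
\end{align*}
Give the scheme a free initial observation of $X$ in white noise, after which the posterior is $\mathcal N(\mu_0,\delta I)$. From then on,
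\begin{align}
\label{eq:budget}
\Sigma_s\preceq\delta I,\qquad \Sigma_{s+1}\succeq\tfrac12\Sigma_s,\qquad \tr(\Sigma_s^{-1}-I/\delta)\le\frac{n}{16\delta}\ \text{ for }s\le10m.
\end{align}
Also $\PP(\tau>10m)\le0.1$.

\subsubsection{An unresolved gradient forces an error}

The following is a posterior version of the anti-concentration of Gaussian maxima~\cite{cck}.

\begin{lem}
\label{lem:anti}
If $\PP\big(\nabla f(X)^T\Sigma_\tau\nabla f(X)\ge\delta/32\big)\ge3/4$, then $\E(\hat f-f(X))^2\ge c\,(w+b/\sqrt\delta)^{-2}$.
\end{lem}

\begin{proof}
Condition on $\F_\tau$ and $\hat f$, and let $g(z)=f(\mu_\tau+\Sigma_\tau^{1/2}z)$. For $a>0$, take a smooth nondecreasing function $\theta$ with bounded derivative, such that $0\le\theta\le3a$ and $\theta'\ge1$ on $[\hat f-a,\hat f+a]$. Gaussian integration by parts and $\Delta g\ge0$ give
\begin{align*}
\E\big[\theta'(g(Z))|\nabla g(Z)|^2\big]\le\E\big[\theta(g(Z))\ip{\nabla g(Z)}{Z}\big]\le3a\,\E\ip{\nabla g(Z)}{Z}_+ .
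\end{align*}
(For nonsmooth $g$, mollify and pass to the limit.) A subgradient $t_0$ of $g$ at $0$ satisfies $|t_0|\le b\sqrt\delta$ and $\ip{\nabla g(Z)}{Z}\ge\ip{t_0}{Z}$. So the right side is at most $3a(\tr(\Sigma_\tau H_\tau)+b\sqrt\delta)$. Averaging and using~\eqref{eq:trace},
\begin{align*}
\frac{\delta}{32}\,\PP\Big(|\hat f-f(X)|\le a,\ \nabla f(X)^T\Sigma_\tau\nabla f(X)\ge\frac\delta{32}\Big)\le3a(\delta w+b\sqrt\delta).
\end{align*}
With $a^{-1}=384(w+b/\sqrt\delta)$ we obtain $\PP(|\hat f-f(X)|>a)\ge1/2$.
\end{proof}

\subsubsection{Construction of a hard norm}

The example is a version of Derrida's random energy model~\cite{derrida}. Let $k=2048\log n/\delta$, so that $k=O(n/\log n)$. Draw $\lceil e^k\rceil$ independent vectors $t_j\sim\mathcal N(0,I/n)$. Let $\mathcal T=\{\pm t_j\}$ and $f(x)=\max_{t\in\mathcal T}\ip{t}{x}$. Put $\rho^2=|\mu_0|^2/n+\delta$ and $\lambda=\sqrt{2k}/\rho$, and define
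\begin{align*}
U_t=\mathbf 1\{\tfrac12\le\rho^2\le2\}\exp\big(\lambda\ip{t}{X}-2k+6\log n\big),\qquad t\in\mathcal T.
\end{align*}
These variables do not involve the scheme. We claim that $\mathcal T$ can be fixed so that:
\begin{enumerate}
\item[(i)] $1/2\le|t_j|\le2$ for all $j$;
\item[(ii)] for every orthogonal projection $\Pi$ of corank at most $n/16$, fewer than $n$ of the $t_j$ have $|\Pi t_j|<1/4$;
\item[(iii)] $\E\sum_tU_t\le Cn^6$;
\item[(iv)] $\PP(\max_tU_t\ge1)\ge0.95$.
\end{enumerate}

Property (i) fails with probability at most $Ce^{k-cn}$.

For (ii), let $G$ be an $n\times n$ standard Gaussian matrix. Its Frobenius distance to the matrices of rank at most $n/16$ is $1$-Lipschitz in $G$. Its mean is at least $\E\|G\|-\frac{\sqrt n}4\E\|G\|_\op\ge n/2-1$. Hence the distance is below $n/4$ with probability at most $e^{-cn^2}$. A failure of (ii) produces such a matrix with columns $\sqrt n\,t_j$, and there are only $e^{o(n^2)}$ choices of $n$ columns.

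For (iii), averaging $e^{\lambda\ip{t}{X}}$ over $t$ gives $e^{\lambda^2|X|^2/2n}$. On the event $\frac12\le\rho^2\le2$, the number $\gamma=\lambda^2\delta/n$ is $O(\log n/n)$, and
\begin{align*}
\log\E\big[e^{\lambda^2|X|^2/2n}\mid\mu_0\big]=-\frac n2\log(1-\gamma)+\frac{\lambda^2|\mu_0|^2}{2n(1-\gamma)}\le\frac{k}{1-\gamma}=k+O(1).
\end{align*}
So the average of $\E\sum_tU_t$ over $\mathcal T$ is at most $Cn^6$. By Markov's inequality, (iii) holds with probability at least $1/2$.

For (iv), the following three events have probability tending to one, jointly over $\mathcal T$, $\mu_0$ and $X$:
\begin{align*}
\tfrac12\le\rho^2\le2,\qquad \frac{|X|^2}n\ge\rho^2-\frac{\log n}k,\qquad f(X)\ge\frac{|X|}{\sqrt n}\sqrt{2k-2\log n}.
\end{align*}
The first is the law of large numbers. The second follows from Chebyshev's inequality, because $\E(|X|^2/n-\rho^2)^2\le6\delta/n$. The third fails with probability at most $\exp(-cn/\sqrt k)$, because the $\ip{t_j}{X}$ are independent $\mathcal N(0,|X|^2/n)$ variables given $X$. Together the events imply
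\begin{align*}
\lambda f(X)\ge2k\Big(1-\frac{\log n}k\Big)\Big(1-\frac{2\log n}k\Big)\ge2k-6\log n.
\end{align*}
Hence (iv) holds with probability tending to one, and the claim follows.

\subsubsection{No scheme resolves the maximizer}

Fix such a set $\mathcal T$ and any scheme. Let $\tau'=\min\{\tau,10m\}$. Let $\tau_t$ be the first time $s\le\tau'$ at which $t^T\Sigma_st<\delta/32$, with $\tau_t=\infty$ if there is none.

By~\eqref{eq:budget}, $\Sigma_{\tau'}\succeq\frac\delta2\Pi$ for a projection $\Pi$ of corank at most $n/16$. Since $\Sigma_s$ decreases, (ii) shows that at most $2n$ vectors $t\in\mathcal T$ have $\tau_t<\infty$.

By (i) we have $\tau_t\ge1$, so~\eqref{eq:budget} gives $t^T\Sigma_{\tau_t}t\ge\delta/64$ when $\tau_t<\infty$. Given $\F_{\tau_t}$, the variable $U_t$ is then either zero, or lognormal with $\Var(\log U_t\mid\F_{\tau_t})\ge k\delta/64=32\log n$. Therefore
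\begin{align*}
\PP(U_t\ge1\mid\F_{\tau_t})\le\E[U_t^{1/2}\mid\F_{\tau_t}]\le n^{-4}\,\E[U_t\mid\F_{\tau_t}]^{1/2}.
\end{align*}
Summing over $t$ and using the Cauchy--Schwarz inequality and (iii),
\begin{align*}
\PP(\exists t:\ \tau_t<\infty,\ U_t\ge1)\le n^{-4}\Big(2n\,\E\sum_tU_t\Big)^{1/2}\le Cn^{-1/2}.
\end{align*}

The maximizer $t^*=\nabla f(X)$ has $U_{t^*}=\max_tU_t$. By (iv), with probability at least $0.85-Cn^{-1/2}$ we have both $\tau\le10m$ and $\tau_{t^*}=\infty$. So Lemma~\ref{lem:anti} applies. Here $b\le2$, $w\le C\sqrt k$ and $1/\delta\le k$, which gives
\begin{align*}
\frac{\E(\hat f-f(X))^2}{w^2}\ge\frac c{k^2}\ge c\Big(\frac{n}{m\log n}\Big)^2.
\end{align*}
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:nonadaptive}}
\label{sec:nonadaptive}

Take $f(x)=\max_i|x_i|$. Reveal the $B_s$ and add the free observation of Section~\ref{sec:lower}. Both~\eqref{eq:budget} and Lemma~\ref{lem:anti} are valid for all $m\ge n\ge2$.

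If $\tau\le10m$, at least $15n/16$ indices satisfy $(\Sigma_\tau)_{ii}\ge1/(\Sigma_\tau^{-1})_{ii}\ge\delta/2$. For a nonadaptive scheme $\Sigma_\tau$ is independent of $X$, and the maximizing index is uniform. So the hypothesis of Lemma~\ref{lem:anti} holds, since $0.9\cdot15/16>3/4$. With $b=1$ and $w^2\le C\log n$, the relative error is at least $c/((\log n+m/n)\log n)$, as claimed.

\subsection{Proof of Theorem~\ref{thm:euclid}}
\label{sec:euclid}

Let $W=(|X|^2-n)/(2\sqrt n)$. Since $|X|-\sqrt n-W\to0$ in $L^2$, we may estimate $W$ instead of $|X|$. Under a posterior $\mathcal N(\mu,\Sigma)$,
\begin{align}
\label{eq:varsq}
\Var(W\mid\F)=\frac{2\tr\Sigma^2+4\mu^T\Sigma\mu}{4n}.
\end{align}

For the lower bound, reveal the $B_s$ and let $J=\sum_{s\le\tau}B_s$. Wald's identity gives $\E J\le pm$. The matrix $\Sigma_\tau^{-1}-I$ has rank at most $J$ and trace at most $J/\sigma^2$. By the convexity of $x^{-2}$, we have $\tr\Sigma_\tau^2\ge n\,d(J/n)$. The function $d$ is convex and decreasing, so the error is at least $\frac12d(pm/n)$.

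For the upper bound, fix $\eta\in(0,1)$ and put $J=\lfloor(1-\eta)pm\rfloor$, $\ell=\lceil n^{3/4}\rceil$ and $\epsilon=n^{-1/4}$. Let $v_1,\dots,v_J$ be orthonormal if $J\le n$, and a unit-norm tight frame~\cite{gkk} otherwise. Build a pilot $u$ from $\ell$ coordinates as in~\eqref{eq:pilot}. With the help of the genie, acquire $u$ a total of $\ell$ times, and acquire each $\epsilon u+(1-\epsilon)v_j$ once. Subtracting $\epsilon$ times the average reading of $u$ leaves
\begin{align*}
(1-\epsilon)\ip{v_j}{X}+N_j'-\epsilon\zeta,\qquad j\le J,
\end{align*}
where $N_j'\sim\mathcal N(0,\sigma^2)$ and $\zeta\sim\mathcal N(0,\sigma^2/\ell)$ are independent of each other and of $X$. Setting $\zeta=0$ changes the joint law of $X$ and these data by $O(\epsilon\sqrt{J/\ell})=O(n^{-1/8})$ in total variation.

Compute $\mu$ and $\Sigma$ in the model with $\zeta=0$. Then $\tr\Sigma^2/n\to d((1-\eta)p\kappa)$. Next acquire $\mu/|\mu|$ a total of $\ell$ times. In that model this estimates $\ip{\mu}{X}$ with mean square error $o(n)$. In the identity
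\begin{align*}
|X|^2=2\ip{\mu}{X}-|\mu|^2+\tr\Sigma+\big(|X-\mu|^2-\tr\Sigma\big),
\end{align*}
the last term has second moment $2\tr\Sigma^2$. So we can estimate $W$ with error $\tr\Sigma^2/(2n)+o(1)$.

Finally, declare an input present when the output exceeds $n^{1/9}$, abort after $m$ measurements, and clip the estimate of $W$ to $[-\log n,\log n]$. Outside an event of probability $O(n^{-1/8})$, every acquired signal exceeds $2n^{1/9}$, the rule agrees with the genie, and the scheme does not abort. After clipping, this event and the total variation error contribute $o(1)$. Letting $\eta\to0$ completes the proof.

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to constants depending on the noise level and the missing rate, the worst-case MMSE for estimating a norm of a Gaussian vector from adaptive measurements. For small $\varepsilon$, of the order of $n/(\varepsilon\log n)+1/\varepsilon^2$ measurements suffice for every norm, and some norm requires that many. Without feedback, at least of the order of $n/(\varepsilon^2\log n)$ measurements are needed. For the $l_2$ norm we have found the exact limit, which is the same whether or not the receiver is told which inputs are missing.

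\appendix
\section{Derivation of Eq.~\eqref{eq:variance}}
\label{sec:appendix}

Inequality~\eqref{eq:variance} is a coordinate-free relative of the inequalities of Talagrand~\cite{talagrand} and of Benjamini, Kalai and Schramm~\cite{bks}. The mean Hessian plays the role of the influences, as proposed for convex sets in~\cite{dns}. We compare successive derivatives and integrate along a Brownian filtration, as Eldan and Gross~\cite{eg} do for Boolean functions. The notation of this appendix is local, and its constants are universal.

\begin{lem}
\label{lem:local}
Let $g$ be smooth and convex, with bounded derivatives of orders $1$ to $4$. Put $H=\nabla^2g(Z)$, $A=\E H$, $T=\E\nabla^3g(Z)$, $Q=\E\nabla^4g(Z)$ and $h^2=\E\|H\|^2$. For every integer $q\ge1$,
\begin{align*}
\|T\|^2\le0.9\|A\|\|Q\|+C\big(q\|A\|^2+e^{-q}h^2\big).
\end{align*}
\end{lem}

\begin{proof}
Integration by parts gives $\E[Z_iH_{jk}]=T_{ijk}$ and $\E[Z_iZ_jH_{kl}]=Q_{ijkl}+\mathbf 1\{i=j\}A_{kl}$. Assume $\nu=\|T\|>0$.

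\emph{Step 1: splitting by scales.} Rotate so that the matrix $\Gamma_{kl}=\sum_{i,j}T_{ijk}T_{ijl}$ is diagonal. Choose integer powers of two $d_k$ with $d_k^2\ge\Gamma_{kk}$ and $\sum_kd_k^2\le5\nu^2$. Let $M=\mathrm{diag}(d_k)$ and $s_{kj}=\log_2(d_k/d_j)$.

The matrix with rows $k$, columns $(i,j)$ and entries $T_{ijk}/d_k$ has operator norm at most $1$. Keeping only the entries with a given value of $s_{kj}$ leaves a direct sum of submatrices. Hence, for any $a:\mathbb Z\to\R$,
\begin{align}
\label{eq:schur}
\big\|\big(a(s_{kj})T_{ijk}/d_k\big)_{k,(i,j)}\big\|_\op\le\sum_s|a(s)|.
\end{align}
Let $\chi_{kj}=\mathbf 1\{s_{kj}\le-15\}$, and define
\begin{align*}
P_{ijk}=T_{ijk}\mathbf 1\{|s_{kj}|<15\},\qquad S_{ijk}=T_{ijk}\max\{\chi_{ij},\chi_{kj}\}.
\end{align*}
By the symmetry of $T$, the triples in which some two weights differ by a factor less than $2^{15}$ contribute at most $3\|P\|^2$ to $\nu^2$. Among the other triples, $S$ keeps exactly those in which $d_j$ is not the smallest weight. Thus
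\begin{align}
\label{eq:split}
\nu^2\le3\|P\|^2+\tfrac32\|S\|^2.
\end{align}

\emph{Step 2: comparable scales.} Let $G=\sum_iZ_iG_i$, where $(G_i)_{jk}=P_{ijk}/\sqrt{d_jd_k}$. The $G_i$ are symmetric, and~\eqref{eq:schur} gives $\|\sum_iG_i^2\|_\op\le C_1$.

We use Buchholz's bound~\cite{buch}, $\|\E G^{4q}\|_\op\le(4qC_1)^{2q}$. To see it, expand $\E G^{4q}$ into $(4q-1)!!$ Wick pairings. Each pairing is a product of $4q$ operators. Each of these is the map $x\mapsto\sum_iG_ix\otimes e_i$ or its adjoint, tensored with an identity, and so has norm at most $\sqrt{C_1}$.

Take $\lambda^2=4eqC_1$. We have $G\preceq\lambda I+\lambda^{1-2q}G^{2q}$, $H\succeq0$ and $\|M^{1/2}G^{2q}M^{1/2}\|^2\le\tr(M^2G^{4q})$. Therefore
\begin{align*}
\|P\|^2=\E\tr(HM^{1/2}GM^{1/2})\le\lambda\|M\|\big(\|A\|+e^{-q}h\big)\le C\nu\sqrt q\,\big(\|A\|+e^{-q}h\big).
\end{align*}
This proves the lemma if $3\|P\|^2\ge\nu^2/100$. By~\eqref{eq:split}, we may now assume $\|S\|^2\ge0.66\nu^2$.

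\emph{Step 3: separated scales.} Let $\epsilon=1/100$. Define matrices $(S_j)_{ki}=S_{ijk}$ and $(R_j)_{ki}=T_{ijk}\chi_{kj}(1-\chi_{ij}/2)$. Then $S_j=R_j+R_j^T$ and $\sum_j\|R_j\|^2\le\nu^2$. Apply~\eqref{eq:schur} with $a(s)=2^s\mathbf 1\{s\le-15\}$, and note that the factor $1-\chi_{ij}/2$ only shrinks columns. It follows that the block row $[R_1/d_1\ \cdots\ R_n/d_n]$ has operator norm at most $2^{-14}\le\epsilon^2$.

Let $\Omega_{jl}=\ip{S_j}{S_l}$ and $\Lambda=(\Omega+\epsilon^2M^2)^{1/2}$, with orthonormal eigenvectors $v_\alpha$ and eigenvalues $\lambda_\alpha>0$. Greek indices denote the rotated matrices $R_\alpha=\sum_j(v_\alpha)_jR_j$ and $S_\alpha=R_\alpha+R_\alpha^T$. Since $\|M\Lambda^{-1}\|_\op\le1/\epsilon$,
\begin{align}
\label{eq:row}
\Big\|\sum_\alpha\lambda_\alpha^{-2}R_\alpha R_\alpha^T\Big\|_\op\le\epsilon^2,\qquad \|\Lambda\|^2\le\|S\|^2+5\epsilon^2\nu^2.
\end{align}

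Apply the Cauchy--Schwarz inequality for the positive semidefinite form $\E\sum_\alpha x_\alpha^THy_\alpha$, with $x_\alpha=\lambda_\alpha^{1/2}v_\alpha$ and $y_\alpha=2\lambda_\alpha^{-1/2}R_\alpha Z$. The mixed term is $\ip{T}{S}=\|S\|^2$. With $U=\sum_\alpha\lambda_\alpha^{-1}S_\alpha\otimes S_\alpha$, we get
\begin{align}
\|S\|^4&\le\tr(A\Lambda)\Big(\ip{Q}{U}+4\sum_\alpha\lambda_\alpha^{-1}\tr(AR_\alpha R_\alpha^T)\Big)\nonumber\\
\label{eq:cs}
&\le\|A\|\|\Lambda\|\big(\|Q\|\|\bar U\|+4\epsilon\nu\|A\|\big).
\end{align}
Here $\bar U$ is the symmetrization of $U$ over all four indices, and we used the symmetry of $Q$ and~\eqref{eq:row}.

\emph{Step 4: the gain from symmetrization.} There are three pairings of four indices, so
\begin{align*}
\|\bar U\|^2=\frac{\|U\|^2+2\Xi}3,\qquad \Xi=\sum_{\alpha,\beta}\frac{\tr(S_\alpha S_\beta S_\alpha S_\beta)}{\lambda_\alpha\lambda_\beta}.
\end{align*}
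Since $\Omega\preceq\Lambda^2$, we have $\|U\|=\|\Lambda^{-1/2}\Omega\Lambda^{-1/2}\|\le\|\Lambda\|$.

Let $z_{\alpha\beta}=\max\{\|R_\alpha R_\beta\|,\|R_\alpha^TR_\beta\|\}$. By~\eqref{eq:row}, $\sum_{\alpha,\beta}z_{\alpha\beta}^2/\lambda_\beta^2\le2\epsilon^2\nu^2$. Expand $\tr(S_\alpha S_\beta S_\alpha S_\beta)$ into $16$ words in $R_\alpha$, $R_\beta$ and their transposes. Each has absolute value at most $z_{\alpha\beta}z_{\beta\alpha}$:
\begin{itemize}
\item If, in cyclic order, an untransposed letter is followed by a transposed one, cut the word into two pairs at that place and use the Cauchy--Schwarz inequality.
\item Otherwise the trace equals $\tr((R_\alpha R_\beta)^2)$, whose absolute value is at most both $\|R_\alpha R_\beta\|^2$ and $\|R_\beta R_\alpha\|^2$.
\end{itemize}
Hence $|\Xi|\le32\epsilon^2\nu^2$, and
\begin{align*}
\|\Lambda\|\|\bar U\|\le\frac{\|S\|^2+69\epsilon^2\nu^2}{\sqrt3}\le0.584\|S\|^2.
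\end{align*}
Substituting in~\eqref{eq:cs} gives $0.66\nu^2\le\|S\|^2\le0.584\|A\|\|Q\|+0.05\|A\|^2$, which proves the lemma.
\end{proof}

We now derive Eq.~\eqref{eq:variance}. Let $W_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $g$. The left side of~\eqref{eq:variance} is $V=\sum_{k\ge2}W_k$. Moreover,
\begin{align*}
\mathcal E:=\E|\nabla g(Z)-\bar t|^2=\sum_{k\ge2}kW_k,\qquad \|A_g\|^2=2W_2.
\end{align*}
Let $F_t(x)=\E g(x+\sqrt{1-t}\,Z)$, and let $\beta_t$ be a standard Brownian motion in $\R^n$. For $t<1$, the $j$-th derivative of $\sum_kW_kt^k$ equals $\E\|\nabla^jF_t(\beta_t)\|^2$. Let $\psi$ be the second derivative.

If $W_2=0$, the positive semidefinite matrix $\nabla^2F_t(\beta_t)$ has mean zero, so $\psi=0$ and $V=0$. Inequality~\eqref{eq:variance} is also immediate if $L\le1$ or $V\le e^LW_2$. So assume that $L'=\log(V/W_2)>L>1$.

For $t\le1/2$, apply Lemma~\ref{lem:local} to $z\mapsto F_{t+1/4}(\beta_t+z/2)$ with $q=\lceil L'\rceil$, and average over $\beta_t$:
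\begin{align*}
\psi'(t)\le0.9\sqrt{\psi(t)\psi''(t)}+C\big(q\psi(t)+e^{-q}\psi(3/4)\big).
\end{align*}
Here $e^{-q}\psi(3/4)\le Ce^{-q}V\le CW_2\le C\psi(t)$. Thus $u=\psi'/\psi$ satisfies
\begin{align*}
u\le0.9\sqrt{u'+u^2}+C_2L'\quad\text{on }[0,1/2].
\end{align*}
In particular, $u'\ge u^2/10$ wherever $u\ge20C_2L'$. If $u(t)\ge\max\{20C_2L',40\}$ for some $t\le1/4$, then $1/u$ would reach zero by time $1/2$, which is impossible. Hence $u\le C_3L'$ on $[0,1/4]$, with $C_3\ge2$.

Put $t_0=1/(2C_3)$. By Jensen's inequality,
\begin{align*}
t_0^{\mathcal E/V}\le\frac1V\sum_{k\ge2}W_kt_0^k\le\frac{\psi(t_0)}{2V}\le\frac{W_2e^{L'/2}}V=e^{-L'/2}.
\end{align*}
Therefore $V\le2\log(1/t_0)\,\mathcal E/L$, which proves Eq.~\eqref{eq:variance}.

\end{document}
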